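# Inference for a non-vanishing change point under mixing conditions: impossibility and exact minimax theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on a change of fixed size in a multivariate nonparametric time series. The two regimes are stationary, and the dependence between them is unspecified. We prove three results.

First, under a mild non-singularity condition, no estimator with bounded error has an error distribution that can be consistently estimated, and no confidence set of bounded size is asymptotically exact. This answers a question of Madrid Padilla et al. (2023) in the negative.

Second, dating the change is as hard as classifying a window. The minimax probability that an interval of $k$ points misses the change lies between one half of, and twice, the error of the best test between the regimes based on $k$ consecutive observations. This holds for all stationary regimes, and both constants are sharp. The sum of these testing errors gives the minimax mean absolute error up to a factor of 8.

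Third, for polynomially mixing regimes we construct a procedure that does not know the regimes, attains the minimax risk exactly, and estimates that risk consistently. It yields the shortest asymptotically valid intervals of fixed length.

## 1 Introduction

This paper asks how accurately, and with what guarantee, a change can be dated in a dependent nonparametric time series. We observe $X_1,\dots,X_T\in\mathbb R^p$. There are two unknown stationary laws $P$ and $Q$, called the *regimes*, and an unknown time $\eta$ such that

$$
(X_1,\dots,X_\eta)\sim P_\eta,\qquad (X_{\eta+1},\dots,X_T)\sim Q_{T-\eta}. \tag{1}
$$

Here $P_k$ is the law of $k$ consecutive observations under $P$.

Model (1) does not say how the two stretches depend on each other. We call their joint law the *junction*. Independent segments give one junction, and a shift added to stationary noise gives another. A mixing condition on the whole series leaves room for infinitely many more. The regimes can be learned from long stretches of data, but the junction is seen only once.

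For independent observations, inference at a fixed jump is well understood (Hinkley, 1970; Siegmund, 1988; Ritov, 1990; Dümbgen, 1991). Under dependence, bounded localization error is attainable very generally (Ben Hariz et al., 2007). Confidence intervals, however, usually rest on a vanishing jump and a Brownian limit (Bai, 1994; Hušková and Kirch, 2008).

Madrid Padilla et al. (2023) treat multivariate Hölder densities under exponential $\alpha$-mixing. For a non-vanishing jump, their limit is the minimizer of a two-sided random walk with dependent increments. They close by asking for a practical way to obtain this distribution.

Three questions follow. Can the limit be estimated at all? If not, what determines the accuracy that can be guaranteed? And can that accuracy be reached without knowing the regimes? We answer all three.

Section 2 gives the model, Section 3 the procedures and Section 4 the theorems. Section 5 works out Gaussian examples, and Section 6 concludes. Proofs are in the appendices.

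### 1.1 Notation

Write $[n]=\{1,\dots,n\}$ and $\Omega=(\mathbb R^p)^{\mathbb Z}$. The symbols $X_{\le j}$, $X_{>j}$ and $X_{(l,r]}$ denote the corresponding groups of coordinates. The mass of a measure $\sigma$ is $\|\sigma\|$. For a law $\pi$ on $\Omega$, let

$$
\alpha_h(\pi)=\sup_t\ \sup\{|\pi(A\cap B)-\pi(A)\pi(B)|:\ A\in\sigma(X_{\le t}),\ B\in\sigma(X_{\ge t+h})\}.
$$

The law is $\alpha$-mixing if $\alpha_h(\pi)\to0$. We put $\alpha_h=\max\{\alpha_h(P),\alpha_h(Q)\}$. Estimators and confidence sets may be randomized.

## 2 Model setup

A *junction at $j$* is a law on $\Omega$ that agrees with $P$ on $X_{\le j}$ and with $Q$ on $X_{>j}$. Let $\Pi_j$ be the set of these laws. Let $\iota_j\in\Pi_j$ be the one that makes the two sides independent. Model (1) says that we observe $X_1,\dots,X_T$ under some $\pi\in\Pi_\eta$.

**Assumption 1.**

**a.** The regimes are stationary, do not depend on $T$, and satisfy $P_1\ne Q_1$.

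**b.** $\alpha_h=O(h^{-\beta})$ for some unknown $\beta\in(0,1)$.

**c.** $\Delta\le\eta\le T-\Delta$ for a known sequence $\Delta\to\infty$.

No density or moment condition is imposed. Part **b** includes exponential mixing, and $\Delta$ may be much smaller than $T$.

For a loss $\ell:\mathbb Z\to[0,\infty)$, our benchmark is

$$
R(\ell)=\sup_{E}\ \sup_{\pi_j\in\Pi_j,\ j\in E}\ \inf_{s:\Omega\to\mathbb Z}\ \frac1{|E|}\sum_{j\in E}\mathbb E_{\pi_j}\,\ell\big(j-s(X)\big), \tag{2}
$$

where $E$ ranges over finite nonempty subsets of $\mathbb Z$. This is the largest Bayes risk that junctions can impose on an observer who knows the regimes and sees the whole path. Theorem 3 shows that it is the asymptotic minimax risk for every bounded loss.

The interval $\{s,\dots,s+k-1\}$ corresponds to the loss $\ell_k(d)=\mathbb 1\{d\notin[0,k-1]\}$. We write $e_k=R(\ell_k)$.

A *classifier of length $k$* is a function $\psi:(\mathbb R^p)^k\to[0,1]$, with error $\mathrm{err}(\psi)=P_k\psi+Q_k(1-\psi)$. The smallest possible error is the *overlap*

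$$
\omega_k=\|P_k\wedge Q_k\|=1-\mathrm{TV}(P_k,Q_k).
$$

It is nonincreasing in $k$, and we set $\omega_0=1$.

### 2.1 Summary of the results

- The limiting distribution at a non-vanishing jump cannot be estimated by any method (Theorem 1). Every bounded confidence set that is exact for independent segments undercovers under some arbitrarily weak dependence of finite range.
- For all stationary regimes (Theorem 2),
$$
\tfrac12\,\omega_k\le e_k\le2\,\omega_k,\qquad \tfrac18\sum_{k\ge1}\omega_k\le R(|\cdot|)\le8\sum_{k\ge1}\omega_k .
$$
The upper bounds hold in finite samples.
- For bounded losses, $R(\ell)$ is attained and consistently estimated without knowing the regimes. Assuming that the junction is $\alpha$-mixing does not lower it (Theorem 3). This gives the shortest valid intervals (Corollary 1).

## 3 Classifier intervals and a minimax refinement

The first procedure turns any classifier of length $k$ into an interval of $k$ points.

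> **Algorithm 1 (classifier interval).**
>
> **Input:** $X_1,\dots,X_T$ and a classifier $\psi$ of length $k\le T$.
>
> 1. For $0\le s\le T-k+1$, compute $W(s)=\sum_{t=0}^{s-1}\{\psi(X_{(t,t+k]})-\tfrac12\}$.
> 2. Let $\hat s$ be the first minimizer of $W$.
>
> **Output:** $I(\psi)=\{\hat s,\dots,\hat s+k-1\}$.

The second procedure refines a pilot estimator. Let $F_t=\mathcal K(\cdot-X_t)\in L_2(\mathbb R^p)$, where $\mathcal K$ is the standard Gaussian density. Let $\hat m_-$ and $\hat m_+$ be the averages of $F_t$ over the first and the last $\Delta$ observations. The pilot is

$$
\bar\eta\in\operatorname*{arg\,min}_{0\le s\le T}\Big\{\sum_{t\le s}\|F_t-\hat m_-\|_{L_2}^2+\sum_{t>s}\|F_t-\hat m_+\|_{L_2}^2\Big\}. \tag{3}
$$

This is a fixed-bandwidth version of the refined estimator of Madrid Padilla et al. (2023).

Fix quantizers $q_n:\mathbb R^p\to[n]$ whose partitions are nested and generate the Borel sets. Applied to $n$ consecutive observations, $q_n$ gives a *word* $x\in[n]^n$.

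Consider vectors $\xi=(\delta,u,v)$ with coordinates $\delta(s\mid x)$, $u_j(x_1,\dots,x_j)$ and $v_j(x_{j+1},\dots,x_n)$, all in $[0,1]$, where $s,j\in[n]$. Let $\mathcal D_n$ be the polytope on which $\sum_s\delta(s\mid x)=1$ and

$$
\sum_{s}\delta(s\mid x)\,\ell(j-s)\le u_j(x_1,\dots,x_j)+v_j(x_{j+1},\dots,x_n)\quad\text{for all }j,x. \tag{4}
$$

Here $\delta$ is a randomized estimator. When the change is at $j$, the right side of (4) has the same expectation under every junction.

For word distributions $\mathsf p$ and $\mathsf q$, define the vector $c(\mathsf p,\mathsf q)$ by

$$
\langle c(\mathsf p,\mathsf q),\xi\rangle=\frac1n\sum_{j=1}^n(\mathsf p\,u_j+\mathsf q\,v_j).
$$

Let $D\le3n^{n+1}$ be the number of coordinates of $\xi$.

> **Algorithm 2 (minimax refinement).**
>
> **Input:** $X_1,\dots,X_T$, the pilot $\bar\eta$ and a loss $\ell:\mathbb Z\to[0,1]$. Set $n=\lfloor\sqrt{\log\Delta}\rfloor$ and $L=\lfloor\Delta/2\rfloor$.
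>
> 1. Let $\hat{\mathsf p}$ be the empirical law of the words $q_n(X_{(t-n,t]})$, $\bar\eta-L<t\le\bar\eta$. Let $\hat{\mathsf q}$ be that of the words $q_n(X_{(t,t+n]})$, $\bar\eta\le t<\bar\eta+L$. Put $\hat c=c(\hat{\mathsf p},\hat{\mathsf q})$.
> 2. Let $\hat\xi=(\hat\delta,\hat u,\hat v)$ minimize $\langle\hat c,\xi\rangle+\|\xi\|_2^2/(nD)$ over $\mathcal D_n$.
> 3. Draw $J$ uniformly from $[n]$ and put $o=\bar\eta-J$. Draw $S$ from $\hat\delta(\cdot\mid q_n(X_{(o,o+n]}))$.
>
> **Output:** $\tilde\eta=o+S$ and $\hat R=\langle\hat c,\hat\xi\rangle$. If an observation outside the sample is needed, output $\bar\eta$ and $1$.

Algorithm 1 evaluates $\psi$ at most $T$ times. The quadratic program in Algorithm 2 has size $\Delta^{o(1)}$.

## 4 Limits of inference and minimax optimality

### 4.1 The limiting distribution cannot be estimated

We exclude models in which the path can rule out a location with certainty.

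**Assumption 2.** The laws $\iota_0$ and $\iota_1$ have the same null sets.

This holds for i.i.d. regimes with equivalent marginals. It also holds for Markov regimes with positive transition densities.

A *perturbation* is a pair $g=(g_-,g_+)$ of functions of $m$ observations, for some finite $m$, with $|g_\pm|\le1$ and $P_mg_-=Q_mg_+=0$. For $0\le\theta\le1/2$, define $\iota_j^\theta\in\Pi_j$ by

$$
d\iota_j^\theta=\big\{1+\theta\,g_-(X_{(j-m,j]})\,g_+(X_{(j,j+m]})\big\}\,d\iota_j .
$$

Let $E_T\subset\{0,\dots,T\}$ be integer intervals with $|E_T|\to\infty$. Under $\mathbb P^\theta$, the location $\eta$ is uniform on $E_T$ and $X\sim\iota_\eta^\theta$.

**Theorem 1.** *Let $P$ and $Q$ be fixed stationary regimes satisfying Assumption 2. All procedures below may use $P$ and $Q$.*

**a.** *Let $\mathcal C_T$ be confidence sets with $|\mathcal C_T|=O_p(1)$ under $\mathbb P^0$ and $\mathbb P^0(\eta\in\mathcal C_T)\to1-\gamma>0$. Then there are a perturbation $g$ and $c_0>0$ such that, along a subsequence,*

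$$
\mathbb P^\theta(\eta\in\mathcal C_T)\to1-\gamma-c_0\theta\qquad\text{for all }0<\theta\le1/2.
$$

**b.** *Let $\hat\eta$ be any estimator with $\hat\eta-\eta=O_p(1)$ under $\mathbb P^0$. Then there are a perturbation $g$, an integer $d$, a constant $c_1>0$ and locations $\eta_T\in E_T$ with the following property. For infinitely many $T$, every $0<\theta\le1/2$ and every statistic $\hat p$,*

$$
\max_{\pi\in\{\iota_{\eta_T},\,\iota_{\eta_T}^\theta\}}\pi\Big(\big|\hat p-\pi(\hat\eta-\eta_T=d)\big|\ge c_1\theta\Big)\ge\frac38 .
$$

The theorem applies inside the model of Madrid Padilla et al. (2023). Take $E_T=[T/3,2T/3]\cap\mathbb Z$, and i.i.d. regimes whose Hölder densities are positive on the same bounded set. The bivariate densities of $\iota_j^\theta$ are then bounded. Also $\alpha_h(\iota_j^\theta)\le3\,\mathrm{TV}(\iota_j^\theta,\iota_j)\le3\theta/2$, and $\alpha_h(\iota_j^\theta)=0$ for $h\ge2m$. For any given $c>0$, their condition $\alpha_h\le e^{-2ch}$ therefore holds once $\theta$ is small.

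So no bootstrap, subsampling or plug-in method can recover their non-vanishing limit throughout that model, and changing the estimator does not help. The attainable goal is a guarantee over all junctions.

### 4.2 Dating is as hard as classifying

The next theorem needs only stationarity. The regimes may depend on $T$, so it also covers vanishing jumps.

**Theorem 2.** *Let $P$ and $Q$ be stationary.*

**a.** *For every $T$, every classifier $\psi$ of length at most $T$, every $0\le\eta\le T$ and every $\pi\in\Pi_\eta$,*

$$
\pi\{\eta\notin I(\psi)\}\le2\,\mathrm{err}(\psi).
$$

**b.** *For every $k\ge1$,*

$$
\frac{\omega_k}2\ \le\ \sup_{m\ge1}\frac m{m+1}\,\omega_{mk}\ \le\ e_k\ \le\ 2\,\omega_k .
$$

*Neither $1/2$ nor $2$ can be improved, even for finite-state Markov regimes.*

**c.** *For the absolute error loss,*

$$
\frac18\sum_{k\ge1}\omega_k\le R(|\cdot|)\le8\sum_{k\ge1}\omega_k .
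$$

*The lower bounds remain true if (2) is restricted to junctions with $\alpha_h(\pi)=O(\alpha_{\lfloor h/4\rfloor})$.*

Part **a** survives a data-driven choice of classifier.

**Proposition 1.** *Let $\psi_1,\dots,\psi_M$ be fixed classifiers of lengths $k_1\le\dots\le k_M\le T$. Let $\hat r_i$ be any estimators of $r_i=\mathrm{err}(\psi_i)$. Draw $U$ uniformly from $[\gamma-\tau,\gamma]$, where $0<\tau<\gamma$. Report $\hat I=I(\psi_i)$ for the first $i$ with $2\hat r_i\le U$, or $\{0,\dots,T\}$ if there is none. Put $\zeta=2\tau^{-1}\sum_i\mathbb E_\pi|\hat r_i-r_i|$. Then, for every $\pi\in\Pi_\eta$,*

$$
\pi(\eta\notin\hat I)\le\gamma+\zeta,\qquad \pi\big(|\hat I|>\min\{k_i:2r_i\le\gamma-\tau\}\big)\le\zeta .
$$

Suppose that $\sum_h\alpha_h<\infty$ and $k_M\le\Delta/2$. Empirical error rates on the first and last $\Delta$ observations then give $\zeta=O(\tau^{-1}\sum_i\sqrt{k_i/\Delta})$. The method needs no long-run variance, and no decision about whether the jump vanishes.

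### 4.3 The exact minimax risk with unknown regimes

Below, $\sup_{\eta,\pi}$ is taken over $\Delta\le\eta\le T-\Delta$ and $\pi\in\Pi_\eta$.

**Theorem 3.** *Let Assumption 1 hold and let $\ell:\mathbb Z\to[0,1]$.*

**a.** *If $T-2\Delta\to\infty$, then every estimator $\hat\eta$, even one that uses $P$ and $Q$, satisfies*

$$
\liminf_{T\to\infty}\ \sup_{\eta,\pi}\ \mathbb E_\pi\ell(\eta-\hat\eta)\ge R(\ell).
$$

*This remains true if only $\alpha$-mixing junctions are allowed. For Markov regimes of finite order, it remains true if only junctions with $\alpha_h(\pi)=O(\alpha_{\lfloor h/4\rfloor})$ are allowed.*

**b.** *The output of Algorithm 2 satisfies*

$$
\limsup_{T\to\infty}\ \sup_{\eta,\pi}\ \mathbb E_\pi\ell(\eta-\tilde\eta)\le R(\ell),
$$

*and $\hat R\to R(\ell)$ in probability, uniformly in $(\eta,\pi)$.*

#### 4.3.1 Shortest valid intervals

Let $(\tilde\eta_k,\hat R_k)$ be the output of Algorithm 2 for the loss $\ell_k$. Let $\hat k$ be the first $k\le n$ with $\hat R_k\le\gamma$, or $n$ if there is none. Put $k^*=\min\{k:e_k\le\gamma\}$.

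**Corollary 1.** *Let Assumption 1 hold, let $T-2\Delta\to\infty$, and let $\gamma\in(0,1)\setminus\{e_1,e_2,\dots\}$. Then $\hat k=k^*$ with probability tending to one, uniformly in $(\eta,\pi)$, and*

$$
\liminf_{T\to\infty}\ \inf_{\eta,\pi}\ \pi\big(\tilde\eta_{\hat k}\le\eta<\tilde\eta_{\hat k}+\hat k\big)\ge1-\gamma .
$$

*No intervals of fewer than $k^*$ points have this coverage, even if the regimes are known and the junction is $\alpha$-mixing. Moreover,*

$$
\min\{k:\omega_k\le2\gamma\}\le k^*\le\min\{k:\omega_k\le\gamma/2\}.
$$

### 4.4 Discussion

**Tuning parameters.** Algorithm 2 uses $\Delta$, but no smoothness or mixing constant. Its word length grows very slowly, so its role is to show that the exact optimum is attainable. Algorithm 1 with Proposition 1 is the practical option.

**Several change points.** The proof of Theorem 3b uses only the tightness of the pilot and the laws of the $\Delta$ observations on each side of the change. It therefore applies to each of several change points spaced at least $\Delta$ apart. Given a preliminary estimator with error $o_p(\Delta)$, compute (3) on the $2L$ observations centred at it, with $\hat m_\pm$ the averages over the two halves. These averages are consistent, so the proof of Lemma 1 shows that this pilot is tight.

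**Related work.** The closest predecessor of Theorem 3 is Ritov (1990), who obtained efficient estimation with unknown distributions for independent data. Yadav et al. (2026) give finite-sample bounds in terms of Chernoff information for known i.i.d. regimes. Ryabko (2019) covers consistency for stationary ergodic regimes.

Hore and Ramdas (2026) give finite-sample confidence sets for exchangeable segments, with an extension to $m$-dependence. In both cases the two segments are independent. Ng et al. (2022) develop bootstrap intervals for piecewise stationary time series models. Cho and Kirch (2022) observe that a standard block bootstrap does not work directly for fixed changes. Theorem 1 shows that no modification can be exact when the junction is unspecified.

Several tools below are borrowed:

- Sliding classifiers were used for localization by Li et al. (2024).
- Averaging over shifts is the Hunt–Stein argument.
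- Constraint (4) comes from Kantorovich duality (Villani, 2009).
- The lower bounds build on maximal coupling (Thorisson, 2000).
- Intersecting intervals across scales follows Lepski (1990).
- The random threshold in Proposition 1 comes from replicable learning (Impagliazzo et al., 2022).

## 5 Examples

Let each regime consist of $p$ independent Gaussian AR(1) coordinates with coefficient $\varphi$ and unit variance. Let the means be $0$ and $\mu\neq0$. With $\Phi$ the standard normal distribution function,

$$
\omega_k=2\Phi\Big(-\frac{|\mu|}2\sqrt{1+(k-1)\frac{1-\varphi}{1+\varphi}}\Big).
$$

**Moderate dependence.** The inference experiment of Madrid Padilla et al. (2023) corresponds to $\varphi=0.3$ and $|\mu|^2=0.91p$. Here $2\omega_k<0.05$ at $k=20$ for $p=2$, and at $k=13$ for $p=3$. Their nominal 95% intervals at $T=300$ have mean widths 20.9 and 15.4. Our figures take the regimes as known, but they show that protection against every junction need not be expensive.

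**Strong dependence.** Let $p=1$ and $\varphi\to1$. Increments within a regime have variance $2(1-\varphi)$. Under the independent junction, the increment at the change is $N(\mu,2)$. So the largest absolute increment in an optimal classifier interval of length $\lceil(1-\varphi)^{-2}\rceil$ finds $\eta$ exactly, with probability tending to one.

Yet Theorem 2b gives $\liminf_{\varphi\to1}e_k\ge2\Phi(-|\mu|/2)$ for each fixed $k$. Take $\mu=0.02$ and $\varphi$ close to one. The same one-point set then has coverage above 99% for independent segments, and below 1% at some location under an exponentially mixing junction of the same regimes.

## 6 Conclusion

At a non-vanishing jump, the dependence across the change affects the error distribution of every estimator with bounded error, and it cannot be learned. Valid inference remains possible. Its accuracy is governed by the overlaps $\omega_k$, and its exact optimum is attainable without knowing the regimes.

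Some questions remain open. We have no convergence rate for Algorithm 2. Corollary 1 concerns fixed lengths, and intervals of random length can be shorter at favourable junctions. Finally, the lower bounds in Theorems 2 and 3 leave the mixing constants of the junction free. A known numerical bound on them could reduce the minimax risk, although Theorem 1 would still rule out exactness.

# Appendices

## A Proof of Theorem 1

**Step 1: averaging over locations.** Let $\chi_j(x_1,\dots,x_T)$ be the probability that $j\in\mathcal C_T$ given the sample. Define $\phi_T:\Omega\to[0,1]$ by

$$
\phi_T(z)=\frac1{|E_T|}\sum_{j\in E_T}\chi_j(z_{1-j},\dots,z_{T-j}).
$$

Then

$$
\mathbb P^\theta(\eta\in\mathcal C_T)=\int\phi_T\,(1+\theta g_-g_+)\,d\iota_0. \tag{5}
$$

For each integer $d$, we also have

$$
\int\phi_T\,d\iota_d=\frac1{|E_T|}\sum_{j\in E_T}\iota_{j+d}(j\in\mathcal C_T)=\mathbb P^0(\eta-d\in\mathcal C_T)+O(|d|/|E_T|). \tag{6}
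$$

Pass to a subsequence along which $\phi_T\to\phi$ weak-star in $L_\infty(\iota_0)$. Then $0\le\phi\le1$ and $\int\phi\,d\iota_0=1-\gamma$.

By (5), part **a** follows if $\int\phi g_-g_+\,d\iota_0\ne0$ for some perturbation, since the sign of $g_-$ can be changed. Suppose instead that all these integrals vanish.

**Step 2: the limit is additive.** The law $\iota_0$ is a product of a past law and a future law. In each factor, bounded centred functions of finitely many coordinates are dense in the centred part of $L_2$. So the products $g_-g_+$ span a dense subspace of the orthogonal complement of the additive functions. Hence

$$
\phi=u(X_{\le0})+v(X_{>0})\qquad\iota_0\text{-almost surely}.
$$

The two terms are independent and their sum is nonnegative, so $\operatorname{ess\,inf}u+\operatorname{ess\,inf}v\ge0$. After moving a constant between them and modifying them on null sets, we may take $u,v\ge0$ everywhere.

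**Step 3: an additive limit forces large sets.** By Assumption 2 and shifting, every $\iota_d$ is equivalent to $\iota_0$. So the additive representation holds $\iota_d$-almost surely, and $\int\phi_T\,d\iota_d\to\int\phi\,d\iota_d$.

Let $d\ge1$. The past $X_{\le0}$ follows $P$ under $\iota_d$, and the future $X_{>0}$ follows $Q$ under $\iota_{-d}$. Therefore

$$
\int\phi\,d\iota_d+\int\phi\,d\iota_{-d}\ge\mathbb E_Pu+\mathbb E_Qv=1-\gamma .
$$

Sum over $1\le d\le N$ and use (6). For every $M$, along the subsequence,

$$
N(1-\gamma)\le\lim_T\ \mathbb E^0\big|\mathcal C_T\cap\{\eta\pm1,\dots,\eta\pm N\}\big|\le M+2N\limsup_T\mathbb P^0(|\mathcal C_T|>M).
$$

Choose $M$ so that the last limit superior is at most $(1-\gamma)/4$, and let $N\to\infty$. This is a contradiction, which proves **a**.

**Step 4: part b.** By tightness, there is an integer $d$ such that $\mathbb P^0(\hat\eta-\eta=d)$ has a positive limit along a subsequence. Apply **a** along it to $\mathcal C_T=\{\hat\eta-d\}$.

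The probability $\iota_j^\theta(\hat\eta-j=d)$ is affine in $\theta$, and its slope averaged over $j\in E_T$ tends to $-c_0$. So for infinitely many $T$, some $\eta_T\in E_T$ has slope at most $-c_0/2$.

The two probabilities to be estimated then differ by at least $c_0\theta/2$, while $\mathrm{TV}(\iota_{\eta_T},\iota_{\eta_T}^\theta)\le1/4$. With $c_1=c_0/4$, the two events on which $\hat p$ errs by less than $c_1\theta$ are disjoint. The two error probabilities therefore sum to at least $3/4$. ∎

## B Proofs of Theorem 2 and Proposition 1

**Part a.** We use the maximal ergodic inequality (Krengel, 1985): a stationary nonnegative sequence satisfies

$$
\mathbb P\Big(\sup_m\frac1m\sum_{t=1}^mY_t\ge y\Big)\le\frac{\mathbb EY_1}{y}.
$$

Write $\psi_t=\psi(X_{(t,t+k]})$. If $\hat s>\eta$, then $W(\hat s)\le W(\eta)$. So the average of $1-\psi_t$ over $\eta\le t<\hat s$ is at least $1/2$. All these windows lie after the change, so this has probability at most $2Q_k(1-\psi)$.

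If $\hat s<\eta-k+1$, then $W(\hat s)\le W(\eta-k+1)$. So the average of $\psi_t$ over $\hat s\le t\le\eta-k$ is at least $1/2$. All these windows lie before the change. The inequality in reversed time bounds this probability by $2P_k\psi$.

In every other case $\eta\in I(\psi)$.

**Upper bounds in b and c.** Any finite $E$ can be shifted into $\{0,\dots,T\}$ for large $T$. Part **a** with an optimal classifier gives $e_k\le2\omega_k$.

For **c**, let $I_i$ be the interval from an optimal classifier of length $2^i$, with $I_i=\{0,\dots,T\}$ if $2^i>T$. Take the smallest $i\ge0$ for which $\bigcap_{h\ge i}I_h$ is nonempty, and let $\hat\eta$ be the first point of that intersection.

For any $i$, if $\eta\in I_h$ for all $h\ge i$, then $\hat\eta\in I_i$ and so $|\hat\eta-\eta|<2^i$. Hence

$$
\mathbb E_\pi|\hat\eta-\eta|\le\sum_{i\ge0}2^i\,\pi(|\hat\eta-\eta|\ge2^i)\le\sum_{i\ge0}2^{i+1}\sum_{h\ge i}\omega_{2^h}\le4\sum_{h\ge0}2^h\omega_{2^h}\le8\sum_{k\ge1}\omega_k .
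$$

**Lower bound in b.** Apply Lemma 3 with root $E=\{0,k,\dots,mk\}$, split directly into singletons. Each $\pi_j$ dominates the measure $\sigma_E$, which has mass $\omega_{mk}$. An interval of $k$ points contains at most one element of $E$. Its average miss probability is therefore at least $m\,\omega_{mk}/(m+1)$.

**Lower bound in c.** Apply Lemma 3 to the dyadic blocks of $E=\{0,\dots,2^n-1\}$. For every block $B$ of size $2^i$, the measure $\sigma_B$ has the same mass $m_i$, and $\sum_{h\ge i}m_h=\omega_{2^i-1}$.

If $|B|\ge2$, then $\sum_{j\in B}|j-s|\ge|B|^2/4$ for every $s$. There are $2^{n-i}$ blocks of size $2^i$. So every estimator has average risk at least

$$
\frac14\sum_{i=1}^n2^im_i\ \ge\ \frac18\sum_{h=1}^n2^h\omega_{2^h-1}\ \ge\ \frac18\sum_{k=1}^{2^{n+1}-2}\omega_k .
$$

The first inequality uses $2^i\ge\sum_{h=1}^i2^{h-1}$. Now let $n\to\infty$.

Both constructions are sums of local bridges, so Lemma 2 gives the stated mixing rate.

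**Sharpness of $1/2$.** Use four states $0,1,a,b$. Under $P$, the chain stays at $0$ with probability $1/2$, and otherwise runs through $0\to a\to b\to0$. Under $Q$, it stays at $1$ with probability $1/2$, and otherwise runs through $1\to b\to a\to1$. Both $a$ and $b$ have probability $1/4$ in each regime, so $\omega_1=1/2$.

Let $t$ be the last time with $X_t=0$. Output $t+2$ if $(X_{t+1},X_{t+2})=(a,b)$, and $t$ otherwise. Since $Q$ never produces $ab$, this rule is correct unless $X_\eta=a$. Hence $e_1\le1/4=\omega_1/2$.

**Sharpness of $2$.** Let $P$ be the chain on $\{0,1\}$ with transition probabilities $\rho$ for $0\to1$ and $\vartheta$ for $1\to0$. Let $Q$ be the same chain with the states exchanged. As $\rho\to0$, we have $\omega_1\sim2\rho/\vartheta$.

Take $E=[N]$ and independent junctions. By the Markov property, the word $x=(X_1,\dots,X_{N+1})$ is sufficient. If $p_j(x)$ is its probability under $\iota_j$, the Bayes risk for $\ell_1$ is

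$$
\frac1N\sum_x\Big\{\sum_jp_j(x)-\max_jp_j(x)\Big\}.
$$

Fix $N$ and let $\rho\to0$. We keep two kinds of words.

- For $x=0^i1^{N+1-i}$, we have $p_i(x)\to1$ and $p_{i\pm y}(x)\sim\rho(1-\vartheta)^{y-1}$ for $y\ge1$, whenever these locations lie in $[N]$.
- For $x=0^i1^y0^z1^{N+1-i-y-z}$ with $i,y,z\ge1$ and $i+y+z\le N$, we have $p_i(x)\sim\rho\vartheta(1-\vartheta)^{z-1}$ and $p_{i+y+z}(x)\sim\rho\vartheta(1-\vartheta)^{y-1}$.

Letting $N\to\infty$ afterwards gives

$$
\liminf_{\rho\to0}\frac{e_1}\rho\ge\frac2\vartheta+\sum_{y,z\ge1}\vartheta(1-\vartheta)^{\max(y,z)-1}=\frac4\vartheta-1 .
$$

So $\liminf_{\rho\to0}e_1/\omega_1\ge2-\vartheta/2$, and $\vartheta$ can be arbitrarily small. ∎

**Proof of Proposition 1.** Given the data, the probability that $U$ falls between $2\hat r_i$ and $2r_i$ for some $i$ is at most $2\tau^{-1}\sum_i|\hat r_i-r_i|$. So outside an event of probability at most $\zeta$, the selected index is the first $i$ with $2r_i\le U$.

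That index is independent of the data. Its interval has the stated length, and by Theorem 2a it misses with probability at most $\gamma$. ∎

## C Proofs of Theorem 3 and Corollary 1

### Part a

Any finite $E$ can be shifted into $[\Delta,T-\Delta]$ for large $T$. So (2) gives the unrestricted lower bound. It remains to replace given junctions $(\pi_j)_{j\in E}$ by mixing ones, with an arbitrarily small loss of Bayes risk. We use the bridges defined in Appendix D.

Put $\lambda=\sum_j\pi_j$ and $p_j=d\pi_j/d\lambda$. The Bayes risk, multiplied by $|E|$, equals

$$
\mathcal B=\int\inf_s\sum_jp_j\,\ell(j-s)\,d\lambda.
$$

Fix $0<\varepsilon<1/|E|$ and let $w_j=\varepsilon\lfloor p_j/\varepsilon\rfloor$. The vector $w$ is nonzero and has finitely many level sets $C$. On such a set, let $l$ and $r$ be the first and last indices with $w_j(C)>0$.

Then $\lambda|_C\le\pi_r/\varepsilon$ and $\lambda|_C\le\pi_l/\varepsilon$. So there is a bridge $\sigma_C$ over $[l,r]$ that agrees with $\lambda|_C$ on $X_{\le r}$ and on $X_{>l}$. Similarly, let $\nu_j$ be the bridge over $[j,j]$ that agrees with $(p_j-w_j)\,d\lambda$ on $X_{\le j}$ and on $X_{>j}$. Define

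$$
\pi_j'=\sum_Cw_j(C)\,\sigma_C+\nu_j .
$$

Whenever $w_j(C)>0$, we have $l\le j\le r$. So $\pi_j'$ agrees with $\pi_j$ on $X_{\le j}$ and on $X_{>j}$, and hence $\pi'_j\in\Pi_j$. It is $\alpha$-mixing by Lemma 2. For every estimator $s(X)$,

$$
\sum_j\mathbb E_{\pi_j'}\ell(j-s(X))\ge\sum_C\lambda(C)\inf_s\sum_jw_j(C)\,\ell(j-s)\ge\mathcal B-\varepsilon|E|^2 .
$$

Let $\varepsilon\to0$.

Now let the regimes be Markov of order $d$, and let $E\subset[0,N]$. Keep $X_{(-d,N+d]}$. Redraw the earlier observations from $P$ given $X_{(-d,0]}$, and independently the later ones from $Q$ given $X_{(N,N+d]}$.

This operation maps $\Pi_j$ into itself for each $j\in E$. It does not depend on $j$, so it cannot lower the Bayes risk.

Let $\pi$ be the resulting law and $m\ge N+d$. If $t\le-2m$ and $B\in\sigma(X_{\ge t+m})$, then $\pi(B\mid X_{\le0})$ is a function of $X_{[t+m,0]}$. So $|\pi(A\cap B)-\pi(A)\pi(B)|\le\alpha_m$ for $A\in\sigma(X_{\le t})$. The symmetric statement holds on the right. Every gap of length $4m$ starts at or before $-2m$, or ends at or after $2m$. Hence $\alpha_{4m}(\pi)\le\alpha_m$. ∎

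### Part b

Let $c=c(\mathsf p,\mathsf q)$ be formed from the true word distributions under $P$ and $Q$. Put $V_n=\min_{\xi\in\mathcal D_n}\langle c,\xi\rangle$.

**Step 1: random windows.** Let $J$ be uniform on $[n]$. For integers $b$ and $\eta$,

$$
\mathrm{TV}(b-J,\ \eta-J)=\min\{1,|b-\eta|/n\}. \tag{7}
$$

Fix $\xi\in\mathcal D_n$, and run step 3 of Algorithm 2 with its rule $\delta$ and the origin $o=\eta-J$. Given $J=j$, the first $j$ letters of the word follow $P$ and the others follow $Q$. By (4), the risk is at most $\langle c,\xi\rangle$ under every junction.

Take $\xi$ optimal and use the origin $o=-J$ instead. By (7), the risk at location $j$ is at most $V_n+|j|/n$. Hence $R(\ell)\le\liminf_nV_n$.

**Step 2: a nearly minimax rule of finite complexity.** Fix $\varepsilon>0$. Some quantizer cell has different probabilities under $P_1$ and $Q_1$, and mixing regimes are ergodic. Thresholding the frequency of that cell gives a classifier $\psi$, of some length $k$, with error at most $\varepsilon$. Choose $N\ge k/\varepsilon$.

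Let $\mathcal S$ be the convex set of randomized estimators that, for some $m$, depend only on $(q_m(X_t))_{|t|\le m}$ and take values in $[-m,m]$.

The set $\Pi=\Pi_1\times\dots\times\Pi_N$ is convex. It is weakly compact, because each factor is a set of couplings of two fixed laws on Polish spaces.

For $A\in\sigma(X_{\le j})$ and $B\in\sigma(X_{>j})$, the map $\pi\mapsto\pi(A\cap B)$ is continuous on $\Pi_j$. To see this, approximate each indicator by bounded continuous functions in $L_1$ of its fixed marginal. So the average risk over $j\in[N]$ of each rule in $\mathcal S$ is continuous on $\Pi$.

We use the minimax theorem of Fan (1953). If $\Pi$ is compact and convex, $\mathcal S$ is convex, and $f$ is affine in each argument and continuous on $\Pi$, then

$$
\inf_{\mathcal S}\max_\Pi f=\max_\Pi\inf_{\mathcal S}f.
$$

For fixed junctions, any measurable estimator agrees with a member of $\mathcal S$ outside a set of arbitrarily small $\sum_j\pi_j$-measure, because the quantized coordinates generate the Borel sets. The right side is therefore at most $R(\ell)$. We obtain $\delta_0\in\mathcal S$, with some parameter $m$, whose average risk is at most $R(\ell)+\varepsilon$ on all of $\Pi$.

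**Step 3: $V_n\to R(\ell)$.** For large $n$, define a rule on words of length $n$ as follows.

1. Compute $\hat s$ by Algorithm 1 with the classifier $\psi$.
2. Draw $J'$ uniformly from $[N]$.
3. Apply $\delta_0$ with the time origin moved to $\hat s-J'$.

If this needs letters outside the word, or gives an output outside $[n]$, output $1$. The rule depends only on the word because the quantizers are nested.

Let $j$ be further than $k+N+m$ from both ends, and let $\pi\in\Pi_j$. By Theorem 2a, $|\hat s-j|<k$ with probability at least $1-2\varepsilon$. On that event the default output is not used. By (7), moving the origin to $j-J'$ then changes the conditional risk by at most $k/N\le\varepsilon$.

With the origin $j-J'$, the shifted path follows a junction at the uniform location $J'$. So Step 2 applies, and the risk at $j$ is at most $R(\ell)+4\varepsilon$.

Every coupling of the two parts of the word extends to a junction, by drawing each half-line conditionally on its part. Linear programming duality therefore gives $u_j,v_j$ satisfying (4), with $\mathsf pu_j+\mathsf qv_j$ equal to the largest risk at $j$.

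We may take $u_j$ and $v_j$ in $[0,1]$. First move a constant so that $\min u_j=0$, which forces $v_j\ge0$. Then truncate both at $1$, which preserves (4).

Only a bounded number of $j$ lie near the ends. Hence $V_n\le R(\ell)+4\varepsilon+O(1/n)$. With Step 1, this gives $V_n\to R(\ell)$.

**Step 4: estimated frequencies.** All bounds in this step are uniform in $(\eta,\pi)$. By Lemma 1, $\bar\eta-\eta=O_p(1)$. So the algorithm stays inside the sample with probability tending to one.

Replacing $\bar\eta$ by $\eta$ changes each of $\hat{\mathsf p}$ and $\hat{\mathsf q}$ by at most $2|\bar\eta-\eta|/L$ in $\ell_1$ norm. After this replacement, each word frequency involves one regime only. It is unbiased, with variance at most

$$
\frac2L\Big(n+\sum_{h\le L}\alpha_h\Big)=O(n\Delta^{-\beta}).
$$

There are $n^n=\Delta^{o(1)}$ words. Therefore

$$
\|\hat c-c\|_1\le\|\hat{\mathsf p}-\mathsf p\|_1+\|\hat{\mathsf q}-\mathsf q\|_1=O_p(\Delta^{-\beta/3}).
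$$

Let $\xi^*=(\delta^*,u^*,v^*)$ solve the quadratic program with $c$ in place of $\hat c$. It is deterministic, and $V_n\le\langle c,\xi^*\rangle\le V_n+1/n$.

The vectors $\hat\xi$ and $\xi^*$ are the Euclidean projections of $-nD\hat c/2$ and $-nDc/2$ onto $\mathcal D_n$. Projections onto a convex set are 1-Lipschitz, so

$$
\sqrt n\,\|\hat\xi-\xi^*\|_2\le n^{3/2}D\,\|\hat c-c\|_1=o_p(1).
$$

Since $\|c\|_1=2$, it follows that $\hat R=V_n+o_p(1)$.

Finally, condition on the data. Replacing $\hat\delta$ by $\delta^*$ changes the risk by at most $\min\{1,\sqrt n\|\hat\xi-\xi^*\|_2\}$. Replacing the origin $\bar\eta-J$ by $\eta-J$ then changes it by at most $\min\{1,|\bar\eta-\eta|/n\}$. Both quantities have expectations tending to zero. By Step 1, the risk of $\tilde\eta$ is at most $V_n+o(1)$. ∎

**Proof of Corollary 1.** Step 2 shows that $\omega_k\to0$, so $k^*$ is finite by Theorem 2b. We have $e_{k^*}<\gamma<e_k$ for every $k<k^*$.

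Apply Theorem 3b to the finitely many losses $\ell_1,\dots,\ell_{k^*}$. This gives $\hat k=k^*$ with probability tending to one, and the coverage claim. Theorem 3a rules out shorter intervals. Theorem 2b gives the bounds on $k^*$. ∎

## D Additional technical results

**Lemma 1.** *Under Assumption 1, the pilot (3) satisfies*

$$
\lim_{M\to\infty}\ \limsup_{T\to\infty}\ \sup_{\eta,\pi}\ \pi(|\bar\eta-\eta|>M)=0.
$$

*Proof.* Let $m_-$ and $m_+$ be the means of $F_t$ in the two regimes. The Fourier transform of $\mathcal K$ has no zeros, so $\kappa=\|m_+-m_-\|_{L_2}>0$.

Averages of a bounded stationary ergodic sequence in a separable Hilbert space converge almost surely to its mean (Krengel, 1985). So $\|\hat m_\pm-m_\pm\|_{L_2}\le\kappa/4$ with probability tending to one.

On that event, suppose that $\bar\eta=\eta+s$ with $s>M$. Let $\bar F$ be the average of $F_{\eta+1},\dots,F_{\eta+s}$. Comparing the criterion at $\bar\eta$ and at $\eta$ gives $\|\bar F-\hat m_-\|_{L_2}\le\|\bar F-\hat m_+\|_{L_2}$. The triangle inequality then gives $\|\bar F-m_+\|_{L_2}\ge\kappa/4$.

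The probability that this happens for some $s>M$ tends to zero as $M\to\infty$. The case $\bar\eta<\eta-M$ is symmetric. Each event we have bounded involves one regime only, so the bounds are uniform. ∎

**Definition 1.** Let $l\le r$. A finite measure $\sigma$ on $\Omega$ is a *bridge over $[l,r]$* if both of the following hold.

1. For some bounded functions $H,H'\ge0$ on $\Omega$, it agrees with $H\,dP$ on $X_{\le r}$ and with $H'\,dQ$ on $X_{>l}$.
2. It makes $X_{\le l}$ and $X_{>r}$ conditionally independent given $X_{(l,r]}$.

The bridge is *local* if $H$ and $H'$ depend on finitely many coordinates.

Whenever $H\,dP$ and $H'\,dQ$ have the same marginal on $(l,r]$, they determine a bridge. One draws that window from the common marginal, and then draws the two sides independently from their conditional laws. For $l=r$, having the same marginal means having the same mass.

**Lemma 2.** *Let $\pi\in\Pi_j$ be a finite sum of bridges. If $\alpha_h\to0$, then $\pi$ is $\alpha$-mixing. If the bridges are local, then $\alpha_h(\pi)=O(\alpha_{\lfloor h/4\rfloor})$.*

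*Proof.* Let $m=\lfloor h/4\rfloor$ be so large that $j$ and all the intervals $[l,r]$ lie in $(-m,m)$. Let $A\in\sigma(X_{\le t})$ and $B\in\sigma(X_{\ge t+h})$. Either $t\le-2m$ or $t+h\ge2m$. We treat the first case; the second is symmetric, with $Q$ and $H'$.

For one bridge $\sigma$, let $G\in[0,1]$ be the conditional probability of $B$ given $X_{\le r}$. By conditional independence, $G$ depends only on coordinates at times $t+m$ or later. So does $H_m=\mathbb E_P(H\mid X_{[-m,m]})$. Therefore

$$
|\sigma(A\cap B)-P(A)\sigma(B)|=|\mathrm{Cov}_P(\mathbb 1_A,GH)|\le\|H\|_\infty\,\alpha_m+\mathbb E_P|H-H_m| .
$$

The last term tends to zero by martingale convergence. For a local bridge it vanishes once $m$ is large. Sum over the bridges and use $\pi(A)=P(A)$. ∎

**Lemma 3.** *Split a finite set $E\subset\mathbb Z$ recursively into blocks, ending with singletons. For a block $B$, write $l_B=\min B$ and $r_B=\max B$. There are local bridges $\sigma_B$ over $[l_B,r_B]$ such that, for every $j\in E$ and every block $B$,*

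$$
\pi_j:=\sum_{B\ni j}\sigma_B\in\Pi_j,\qquad\sum_{B'\supseteq B}\|\sigma_{B'}\|=\omega_{r_B-l_B}.
$$

*Proof.* We work down from the root. Each block $B$ receives measures $P^B\le P$ and $Q^B\le Q$ whose densities depend on finitely many coordinates. We maintain the property that $P-P^B$ and $Q-Q^B$ have the same marginal on the window $W=(l_B,r_B]$. The root receives $P$ and $Q$.

Let $\mu_B$ be the minimum of the $W$-marginals of $P^B$ and $Q^B$. Let $f$ and $f'$ be its densities with respect to those two marginals. Then $fP^B$ and $f'Q^B$ have the common marginal $\mu_B$, so they determine a local bridge $\sigma_B$.

Give every child of $B$ the measures $(1-f)P^B$ and $(1-f')Q^B$. The parts removed from $P$ and $Q$ still agree on $W$, and hence on the child's smaller window. At a singleton the window is empty and $f=f'=1$, so nothing remains.

Along the chain of blocks containing $j$, the measures $fP^B$ sum to $P$ and the measures $f'Q^B$ sum to $Q$. Each of these blocks has $l_B\le j\le r_B$. So $\pi_j$ agrees with $P$ on $X_{\le j}$ and with $Q$ on $X_{>j}$.

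Finally, the minimum of the $W$-marginals of $P$ and $Q$ equals $\mu_B$ plus the common marginal removed by the strict ancestors of $B$. Taking masses gives the second identity. ∎
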